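# The approximation threshold of scenario reduction for the cell and rectangular discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal scenario reduction asks for the best approximation of a discrete distribution on $\mathbb R^s$ by a distribution on at most $n$ of its atoms. For chance constrained and mixed-integer stochastic programs the error is measured by a discrepancy. We determine how well this problem can be solved in polynomial time for the cell discrepancy (Kolmogorov metric) and the rectangular discrepancy, in every fixed dimension $s\ge2$. A randomized algorithm comes within a factor $O((\log n)^{s-1/2})$ of the optimum on every input. No polynomial algorithm achieves a factor $o((\log n)^{s-1/2})$ unless $\mathsf P=\mathsf{NP}$, or $\mathsf{NP}\subseteq\mathsf{BPP}$ if it is randomized. This remains so if the input is uniform and the algorithm may keep $Kn$ scenarios, for any constant $K$. For polytopes with a fixed number $k\ge3$ of vertices, even a factor $n^\gamma$ is NP-hard for some $\gamma>0$. The exact exponent $s-1/2$ relies on two recent results on Tusnády's problem.

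**Keywords** Stochastic programming · Scenario reduction · Discrepancy · Kolmogorov metric · Approximation algorithms · Hardness of approximation

## 1 Introduction

The cost of solving a stochastic program with chance constraints or integer recourse grows quickly with the number of scenarios. By stability theory [21], the effect of replacing a distribution $P$ by $Q$ in such a model is controlled by a discrepancy
$$\alpha_{\mathcal B}(P,Q)=\sup_{B\in\mathcal B}|P(B)-Q(B)|,$$
where the system $\mathcal B$ reflects the model. Henrion, Küchler and Römisch [13] therefore posed the following problem. Given $P=\sum_{i=1}^Np_i\delta_{\xi^i}$, with distinct points $\xi^i\in\mathbb R^s$ and $p_i>0$, solve
$$\Delta_{\mathcal B}(P,n)=\min\{\alpha_{\mathcal B}(P,Q): Q\text{ a probability measure on at most }n\text{ of the }\xi^i\}.\tag{1}$$
Both the support and the weights of $Q$ are to be chosen.

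Three systems are singled out in [13]. They are the cells $\xi+\mathbb R^s_-$, the axis-parallel rectangles, and the polyhedra with at most $k$ vertices, which we take to be convex hulls of at most $k$ points. We use the subscripts *cell*, *rect* and *poly*. Inclusion–exclusion gives
$$\alpha_{cell}\le\alpha_{rect}\le2^s\alpha_{cell}.\tag{2}$$

In [13] the optimal weights for a given support are found by linear programming. The support is chosen by forward or backward heuristics, with an appeal to the hardness of $k$-median problems and without an approximation guarantee. For the Wasserstein distance, constant-factor algorithms have since been found [23]. For the cell discrepancy, (1) is solvable in polynomial time if $s=1$ [8]. In higher dimensions it is known that $\Delta_{cell}(P,n)=O((\log n)^{s-1/2}/n)$ for all $P$ [2, 18], but this does not compare a solution with the optimum of its own instance.

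Hardness results for evaluating the star discrepancy [9], and for selecting equally weighted subsets [7], let the dimension grow with the input. Those of Charikar, Newman and Nikolov [5] concern abstract set systems. To our knowledge, not even NP-hardness of (1) was known in a fixed dimension.

We fix $s\ge2$, assume rational input, and put
$$D(m)=(\log(m+2))^{s-1/2}.$$
The results are as follows.

- For cells and rectangles, (1) can be approximated within $O(D(n))$ in randomized polynomial time (Theorem 2.1).
- The order $D(n)$ cannot be improved unless $\mathsf P=\mathsf{NP}$, or $\mathsf{NP}\subseteq\mathsf{BPP}$ for randomized algorithms. Keeping any constant multiple of $n$ scenarios does not help (Theorem 4.1). The lower bound extends to the polyhedra with prescribed facet directions that arise in mixed-integer two-stage models (Corollary 4.1).
- Under ordinary many-one reductions, a factor of order $(\log n)^{(s-1)/2}$ is NP-hard for cells and rectangles (Theorem 4.2). A factor $n^\gamma$ is NP-hard for polytopes with $k\ge3$ vertices (Theorem 4.3).

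The first two items each use one result from a recent preprint, [25] and [15] respectively. The third uses neither.

The lower bounds meet two obstacles. In a fixed dimension the test sets cannot be designed, and violating a local gadget costs only $O(1/n)$, which is the size of the optimum itself. Moreover, free weights and extra scenarios allow mixtures of inconsistent solutions. We encode label cover in a switching network that resists such mixtures. We then embed many copies of the network so that each constraint is magnified by rectangles of its own range of shapes, while consistent solutions cancel in all rectangles. Magnifying a constant fraction of violated constraints is the idea of [5]. A correspondence between butterfly networks and planar rectangles is known from data structure lower bounds [19].

Section 2 contains the algorithm, Sect. 3 the construction and Sect. 4 the hardness theorems. We write $[m]=\{1,\dots,m\}$. For a finitely supported signed measure $\mu$, we let $\|\mu\|$ be the supremum of $|\mu(B)|$ over all rectangles $B$. Constants $c,C>0$ may depend on $s$, $K$ and $k$.

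## 2 Bounds and an approximation algorithm

In this section we bound $\Delta_{rect}(P,n)$ from below by linear programs and round their solutions. We assume $p_1\ge\dots\ge p_N$ and $1\le n<N$.

### 2.1 Lower bound

For $j=0,\dots,n$, consider the following program in the variables $t\in\mathbb R$ and $q\in\mathbb R^N_+$:
$$\text{minimize } t\quad\text{subject to}\quad\sum_iq_i=1,\qquad\Big\|P-\sum_iq_i\delta_{\xi^i}\Big\|\le t,\qquad\sum_{i>j}q_i\le2(n-j)t.\tag{3}$$
Rectangles cut $O(N^{2s})$ subsets from the support, so this is a linear program of polynomial size. Let $t^*$ be the least of the $n+1$ optimal values.

**Proposition 2.1** *One has $0<t^*\le\Delta_{rect}(P,n)$.*

*Proof* Let $q$ be optimal in (1), with value $\Delta$. Points are rectangles, so $|p_i-q_i|\le\Delta$ for all $i$. Let $j$ be the number of indices with $p_i>\Delta$. These $j$ scenarios are all kept. At most $n-j$ others are kept, each with weight at most $2\Delta$. Hence $(\Delta,q)$ is feasible in (3). If $t=0$ were feasible, then $q=p$ and $p_N=0$, which is excluded. □

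### 2.2 Rounding and upper bound

The following bound is due to Nikolov [18]. Its algorithmic form is Proposition 8.2 of Wengiel [25], which rests on a theorem of Aden-Ali.

**Theorem A** *Any $m$ points $x^i\in\mathbb R^s$ admit signs $\chi_i=\pm1$ with $\|\sum_i\chi_i\delta_{x^i}\|\le CD(m)$. A randomized polynomial-time algorithm finds such signs with high probability.*

Calls to this algorithm are counted in the model of computation of [25]. All our other steps are polynomial in the bit model. The next lemma is dyadic rounding, as in [16].

**Lemma 2.1** *Let $\tau>0$, and let $y\ge0$ be a finitely supported measure of mass at most $m\tau$. There is a measure $z\ge0$ on the support of $y$, with weights in $\tau\mathbb Z$ and mass at most that of $y$, such that*
$$\|y-z\|\le C_1\tau D(m).$$
*For rational data it can be found in randomized polynomial time.*

*Proof* Scale to $\tau=1$. Choose $J$ with $2^J\ge\#\operatorname{supp}y$ and round all weights down to multiples of $2^{-J}$. This costs at most $1$.

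For $j=J,\dots,1$, at most $2^jm$ of the current weights are odd multiples of $2^{-j}$. Give these points signs by Theorem A, reversing all signs if their sum is positive, and add $2^{-j}\chi_i$ to their weights. The weights become nonnegative multiples of $2^{1-j}$, and the mass does not increase. The total error is at most $1+C\sum_j2^{-j}D(2^jm)\le C_1D(m)$.

The discrepancy of a choice of signs can be computed in polynomial time, so failed calls are detected and repeated. □

**Algorithm 2.1**

> **Step [1]:** Solve (3) for all $j$, and let $(j,q)$ attain $t^*$.
>
> **Step [2]:** Round $y=\sum_{i>j}q_i\delta_{\xi^i}$ to $z$ by Lemma 2.1, with $\tau=2t^*$.
>
> **Step [3]:** Form $\sum_{i\le j}q_i\delta_{\xi^i}+z$. Add the missing mass to one of its atoms, or to $\xi^1$ if it has none. Return the result $Q$.

**Theorem 2.1** *Let $s\ge2$ be fixed. Algorithm 2.1 runs in polynomial time. With probability at least $2/3$ it returns a measure $Q$ on at most $n$ scenarios such that, for $\mathcal B\in\{\mathcal B_{cell},\mathcal B_{rect}\}$,*
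$$\alpha_{\mathcal B}(P,Q)\le C(\log(n+2))^{s-1/2}\,\Delta_{\mathcal B}(P,n).$$

*Proof* The mass of $z$ is at most $(n-j)\tau$, so $z$ has at most $n-j$ atoms. The missing mass is at most $\|y-z\|$. Thus $\|P-Q\|\le t^*+4C_1t^*D(n)$. Now apply Proposition 2.1 and (2). □

## 3 Construction of hard instances

In this section we fix an integer $K\ge1$. We first formulate a sparse weighting problem without any geometry, and then place it in $\mathbb R^s$.

### 3.1 Networks

**Definition 3.1** A *network* with $L$ stages is a finite set $V$ of *paths*, which have pairwise distinct addresses $(a_1,\dots,a_L;b_1,\dots,b_L)\in[G]^{2L}$.

- A *node of level* $\ell\in\{0,\dots,L\}$ is a class of all paths that share $(b_1,\dots,b_\ell;a_{\ell+1},\dots,a_L)$.
- A *block of stage* $\ell\in[L]$ is a class of all paths that share $(b_1,\dots,b_{\ell-1};a_{\ell+1},\dots,a_L)$.

The network is *$\kappa$-regular* if each node has $\kappa$ paths and each block consists of at most two nodes of level $\ell$, where $\ell$ is its stage.

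Thus at stage $\ell$ a path forgets the digit $a_\ell$ and acquires the digit $b_\ell$. A $\kappa$-regular network has $n_0=\#V/\kappa$ nodes on each level. A *routing* is a set of paths that meets every node exactly once.

For $y\in\mathbb R^V_+$ and a node $\nu$, put $y(\nu)=\sum_{v\in\nu}y(v)$. The *defect* $\operatorname{def}(y)$ is the average of $|y(\nu)-1|$ over the nodes of all levels. The constant vector $1/\kappa$ has defect zero, but it is hard to find a sparse vector with small defect.

**Proposition 3.1** *There are constants $L,\kappa$ and $\eta>0$, depending only on $K$, and a polynomial-time map from Boolean circuits to $\kappa$-regular networks with $L$ stages and polynomially bounded $G$, with the following properties.*

1. *If the circuit is satisfiable, the network has a routing.*
2. *Otherwise every $y\in\mathbb R_+^V$ with at most $2Kn_0$ nonzero entries has $\operatorname{def}(y)\ge\eta$.*

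The proof is in the Appendix.

### 3.2 Embedding in $\mathbb R^s$

**Definition 3.2** A *pattern of size $M$* is a map $h:[M]\to[M]^s$ whose coordinates $h_1,\dots,h_s$ are permutations. Its *gain* $g(h)$ is the largest $g$ such that
$$\Big\|\sum_ic_i\delta_{h(i)}\Big\|\ge\frac gM\sum_i|c_i|\qquad\text{for all }c\in\mathbb R^M.\tag{4}$$

Clearly $1\le g(h)\le M$. Take a network from Proposition 3.1 and a pattern $h$, and increase $G$ so that $G\ge M$. We use one copy of the network for each $\omega=(\omega_0,\dots,\omega_L)\in\Omega=[M]^{L+1}$. To a path $v$ in copy $\omega$ we attach two words of length $I=2L+1$:
$$\begin{aligned}X&=(h_1(\omega_0),\,b_1,\,h_1(\omega_1),\,b_2,\dots,b_L,\,h_1(\omega_L)),\\ Y&=(h_2(\omega_L),\,a_L,\,h_2(\omega_{L-1}),\,a_{L-1},\dots,a_1,\,h_2(\omega_0)).\end{aligned}\tag{5}$$
The first two coordinates of the scenario $\xi(v,\omega)$ are the integers with digits $X$ and $Y$ in base $G+1$, most significant digit first. For $j\ge3$, its $j$th coordinate is $\sum_{\ell=0}^Lh_j(\omega_\ell)$.

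These scenarios are distinct. Let $P$ be uniform on them, and put $n=n_0M^{L+1}=N/\kappa$. For a probability measure $Q$ on the scenarios, write $y_\omega(v)=nQ(\{\xi(v,\omega)\})$. The measure $n(Q-P)$ then gives mass $y_\omega(\nu)-1$ to the node $\nu$ of copy $\omega$.

A set of scenarios is *elementary of type $(i,j)$* if it is obtained by fixing the first $i-1$ digits of $X$ and the first $j-1$ digits of $Y$, and restricting $(X_i,Y_j)$ to an arbitrary set. The intersection of two elementary sets is elementary; its type is the componentwise maximum.

**Lemma 3.1** *Let $V^*$ be a routing, and let $Q$ be uniform on the $n$ scenarios $\xi(v,\omega)$ with $v\in V^*$. For every elementary set $T$ and every $\Omega'\subseteq\Omega$,*
$$|(Q-P)(T\cap\{\omega\in\Omega'\})|\le2/n.$$

*Proof* Let $T$ have type $(i,j)$, and put $\ell=\lfloor i/2\rfloor$ and $\ell'=\lfloor j/2\rfloor$. For fixed $\omega$, membership in $T$ depends only on $b_1,\dots,b_\ell$ and $a_{L-\ell'+1},\dots,a_L$.

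If $\ell+\ell'\le L$, then $T$ meets each copy in a union of nodes of level $\ell$. All of these have mass zero under $Q-P$.

Suppose that $\ell+\ell'>L$. The fixed digits of $X$ determine $\omega_0,\dots,\omega_{\ell-1}$ and $b_1,\dots,b_{\ell-1}$. Since $L-\ell'+1\le\ell$, the fixed digits of $Y$ determine $\omega_\ell,\dots,\omega_L$ and $a_{\ell+1},\dots,a_L$. So $T$ lies in one block of one copy. Both $P$ and $Q$ give this block mass at most $2/n$. □

**Lemma 3.2** *Every probability measure $Q$ on the scenarios satisfies*
$$n\,\alpha_{rect}(P,Q)\ge g(h)\,\frac1{\#\Omega}\sum_{\omega}\operatorname{def}(y_\omega).$$

*Proof* Fix a node $\nu$ of level $\ell$, and fix all components of $\omega$ except $\omega_\ell$. These data correspond exactly to the first $2\ell$ digits of $X$ and the first $2(L-\ell)$ digits of $Y$. Hence a rectangle cuts out precisely the scenarios $\xi(v,\omega)$ with $v\in\nu$ and $\omega_\ell\in[M]$. We call this set a *window*.

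Within the window, the next digits of $X$ and $Y$ are $h_1(\omega_\ell)$ and $h_2(\omega_\ell)$. The other coordinates equal $h_j(\omega_\ell)$ up to additive constants. So for any rectangle $B$, the part of the window with $h(\omega_\ell)\in B$ is again cut out by a rectangle. By (4),
$$n\,\alpha_{rect}(P,Q)\ge\frac{g(h)}M\sum_{\omega_\ell=1}^M|y_\omega(\nu)-1|.$$
Now average over the other components of $\omega$ and over $\nu$. □

**Proposition 3.2** *There are rational constants $C_2,c_2>0$, depending only on $s$ and $K$, such that for $\mathcal B\in\{\mathcal B_{cell},\mathcal B_{rect}\}$:*

1. *If the circuit is satisfiable, then $\Delta_{\mathcal B}(P,n)\le C_2/n$.*
2. *Otherwise $\Delta_{\mathcal B}(P,Kn)\ge c_2\,g(h)/n$.*

*Proof* Split a lexicographic inequality according to the first digit at which the two words differ. This writes the scenarios in a cell as a disjoint union of at most $I^2$ sets of the form in Lemma 3.1. The coordinates $j\ge3$ contribute only a condition on $\omega$. The first assertion follows, using (2).

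If $Q$ has at most $Kn$ atoms, then at least half of the vectors $y_\omega$ have at most $2Kn_0$ nonzero entries. Proposition 3.1 and Lemma 3.2 give $\alpha_{rect}(P,Q)\ge\eta g(h)/(2n)$. Apply (2) again. □

## 4 Limits of approximation

### 4.1 Patterns of optimal gain

We use three known results. The first is a consequence of Theorem 1.1 of Lei [15]. The order of its bound was first obtained by Wei [24] in the plane, and concurrently with [15] by Wengiel [25] for $s\ge3$.

**Theorem B** [15] *There are $c_0,\eta_0>0$ with the following property. For all large $m$ there are $m$ points $x^i\in\mathbb R^s$, no two sharing a coordinate, such that $\|\sum_i\chi_i\delta_{x^i}\|\ge c_0D(m)$ for every $\chi\in\{0,\pm1\}^m$ with at most $\eta_0m$ zeros.*

**Theorem C** (Kleitman [14]) *A subset of $\{\pm1\}^m$ of Hamming diameter at most $2u<m$, with $u$ an integer, has at most $\sum_{i\le u}\binom mi$ elements.*

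**Theorem D** (Elton [10]) *For each $\beta>0$ there is $\beta'>0$ with the following property. Let $e_1,\dots,e_m$ lie in the unit ball of a real norm $\Phi$, and suppose that $\mathbb E\,\Phi(\sum\sigma_ie_i)\ge\beta m$ for independent uniform signs $\sigma_i$. Then there is $S\subseteq[m]$ with $\#S\ge\beta'm$ such that $\Phi(\sum_{i\in S}c_ie_i)\ge\beta'\sum_{i\in S}|c_i|$ for all real $c_i$.*

**Proposition 4.1** *For all large $M$ there is a pattern of size $M$ with gain at least $cD(M)$.*

*Proof* Identify $\mathbb R^m$ with the signed measures on the points of Theorem B. Put $\Gamma=c_0D(m)$ and $\tau=c_0/(8C_1)$. The number of $z\in\tau\mathbb Z^m$ with $\|z\|_1\le\theta m$ is at most $\binom{2m+u}{u}$, where $u=\lfloor\theta m/\tau\rfloor$. Fix a constant $\theta\in(0,\tau]$ so small that this number is at most $e^{\eta_0^2m/8}$. Define the norm
$$\Phi(x)=\min_y\big(\|x-y\|+\lambda\|y\|_1\big),\qquad\lambda=\frac\Gamma{4\theta m}.$$

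Suppose that $\sigma\in\{\pm1\}^m$ has $\Phi(\sigma)<\Gamma/4$. Then $\|\sigma-y\|<\Gamma/4$ for some $y$ with $\|y\|_1<\theta m$. Apply Lemma 2.1 to the positive and negative parts of $y$. This gives $z\in\tau\mathbb Z^m$ with $\|z\|_1\le\theta m$ and $\|\sigma-z\|<\Gamma/2$.

If $\sigma$ and $\sigma'$ give the same $z$, then $\|(\sigma-\sigma')/2\|<\Gamma/2$. By Theorem B they agree in more than $\eta_0m$ places. By Theorem C and Hoeffding's inequality, for large $m$ at most $2^me^{-\eta_0^2m/4}$ sign vectors give the same $z$. Hence $\Phi(\sigma)\ge\Gamma/4$ for at least half of all sign vectors, and
$$\mathbb E\,\Phi(\sigma)\ge\Gamma/8=\theta\lambda m/2.$$

The unit vectors satisfy $\Phi(e_i)\le\lambda$. Apply Theorem D to $\Phi/\lambda$, with $\beta=\theta/2$ and $m=\lceil M/\beta'\rceil$. Since $\|\cdot\|\ge\Phi$, we obtain $M$ points for which (4) holds with $g=\beta'\lambda M\ge cD(M)$. Replacing their coordinates by ranks gives a pattern. □

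### 4.2 The cell and rectangular discrepancies

Proposition 4.1 does not tell us how to find the pattern. However, the pattern may be much smaller than the network, so a hypothetical approximation algorithm can be used to find it. A similar recursion on smaller satisfiability instances is used, for another purpose, in [6].

**Theorem 4.1** *Fix $s\ge2$, an integer $K\ge1$ and $\mathcal B\in\{\mathcal B_{cell},\mathcal B_{rect}\}$. Let $\rho(n)=o((\log n)^{s-1/2})$. Suppose that a polynomial-time algorithm, given $n$ and a uniform distribution $P$ on finitely many points of $\mathbb Q^s$, returns a number $E$ with*
$$\Delta_{\mathcal B}(P,Kn)\le E\le\rho(n)\,\Delta_{\mathcal B}(P,n).\tag{6}$$
*Then $\mathsf P=\mathsf{NP}$. If the algorithm is randomized and satisfies (6) with probability at least $2/3$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

An algorithm that returns a measure $Q$ on at most $Kn$ scenarios with error at most $\rho(n)\Delta_{\mathcal B}(P,n)$ yields (6), because $E=\alpha_{\mathcal B}(P,Q)$ is computable in polynomial time. So the theorem covers all polynomial heuristics, including forward selection and backward reduction.

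*Proof* We may assume that $\rho$ is nondecreasing. Encode circuits so that shorter encodings can be padded. We construct circuits $\mathsf C_m$ that decide satisfiability for encodings of length $m$. Let $g_M$ be the largest integer that is at most the gain of some pattern of size $M$. Call a pattern *best* if its gain is at least $g_M$.

*From a pattern to a circuit.* Suppose that we know $g_M$ and a best pattern, for some $M\le m$. Section 3 turns an input of length $m$ into an instance with $n\le m^a$, for a constant $a$. Assume that
$$C_2\,\rho(m^a)<c_2\,g_M.\tag{7}$$
By Proposition 3.2 and (6), the input is satisfiable exactly if $nE<c_2g_M$. After increasing $a$, we can therefore write down $\mathsf C_m$ in time $m^a$. The constant $a$ depends neither on $M$ nor on how the pattern was found.

*From circuits to a pattern.* The statement $g(h)<g$ is in $\mathsf{NP}$. A witness is a sign vector $\sigma$ for which the linear program
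$$\min\Big\{\Big\|\sum_i c_i\delta_{h(i)}\Big\|:\ \sum_i\sigma_ic_i=M\Big\}$$
has value less than $g$. So for integers $g\le M$ the statement reduces to a satisfiability instance of length $M^b$, with $b$ constant.

Using $\mathsf C_{M^b}$, we obtain a circuit that checks on input $(h,g)$ whether $h$ is a pattern with $g(h)\ge g$. This circuit, with any of its input bits fixed, has an encoding of length at most $M^{b'}$. Here $b'\ge b$ is an integer independent of $M$. With polynomially many evaluations of $\mathsf C_{M^{b'}}$, we now find $g_M$ and then a best pattern, bit by bit.

*The recursion.* Take $M=\lfloor m^{1/(2b')}\rfloor$, so that $M^{b'}<m$. By Proposition 4.1, $g_M\ge cD(m^a)$ for large $m$. Since $\rho=o(D)$, condition (7) holds for all $m$ beyond some constant $m_0$. Store the circuits for $m\le m_0$, and construct the others in increasing order of $m$. Each takes polynomial time, given its predecessors. Hence $\mathsf P=\mathsf{NP}$.

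For a randomized algorithm, let $\mathsf C_m$ take the majority of $O(m)$ runs whose random strings are drawn once and then fixed, as in [1]. Given a best pattern, this circuit is correct on all $2^m$ inputs except with probability $2^{-m}$. For $m_0\ge2$ these probabilities sum to less than $1/3$. □

In mixed-integer two-stage models the relevant sets are polyhedra with prescribed facet directions [12]. Let $W\subset\mathbb Q^s\setminus\{0\}$ be a fixed finite set that contains the unit vectors and their negatives. Let $\mathcal B_W$ consist of all intersections of closed halfspaces with outer normals in $W$.

**Corollary 4.1** *Theorem 4.1 also holds for $\mathcal B=\mathcal B_W$.*

*Proof* Multiply the $j$th coordinate of each scenario of Sect. 3.2 by $T^j$, where $T$ is a large constant multiple of the largest coordinate. On the scenarios, a halfspace with normal in $W$ then becomes a lexicographic inequality. So it is a disjoint union of at most $s$ rectangles. Therefore $\alpha_{rect}\le\alpha_{\mathcal B_W}\le s^{\#W}\alpha_{rect}$ for measures on these scenarios, and Proposition 3.2 carries over. □

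An explicit pattern gives a weaker factor by an ordinary reduction, without Theorems A and B.

**Theorem 4.2** *Fix $s\ge2$, $K\ge1$ and $\mathcal B\in\{\mathcal B_{cell},\mathcal B_{rect}\}$. There are $c,C>0$ such that, for uniform $P$, it is NP-hard to distinguish*
$$\Delta_{\mathcal B}(P,n)\le\frac Cn\qquad\text{from}\qquad\Delta_{\mathcal B}(P,Kn)\ge\frac{c(\log n)^{(s-1)/2}}n.$$
*In particular, it is NP-hard to approximate within any constant factor the least number of scenarios that achieves a given tolerance.*

*Proof* We apply Roth's method [22] to Frolov's lattice [11]. Fix a monic irreducible integer polynomial of degree $s$ with real roots $\vartheta_1,\dots,\vartheta_s$. Consider the $M=t^s$ points $(u(\vartheta_1),\dots,u(\vartheta_s))$, where $u$ runs over the polynomials of degree less than $s$ with coefficients in $\{0,\dots,t-1\}$.

For two of these points, the product of the coordinate differences is a nonzero integer. So no two share a coordinate, and a half-open rectangle of volume $1$ contains at most one of them. Their ranks can be computed in polynomial time and form a pattern $h$.

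Translate the points into $[0,T)^s$, where $T$ is a power of two of order $t$. Then add a uniform random shift from $[0,T)^s$. Let $F$ be the distribution function, on $[0,2T)^s$, of the measure with weights $c_i$ at these points.

There are at least $c(\log M)^{s-1}$ shapes of dyadic rectangles with volume $1$ and sides at most $T$. If such a rectangle contains the $i$th point, the corresponding Haar coefficient of $F$ is $\pm c_i$ times the product of the distances from the point's coordinates to the nearer ends of the sides. This product has mean square $12^{-s}$. Bessel's inequality gives
$$(2T)^s\|F\|_\infty^2\ge c(\log M)^{s-1}\sum_ic_i^2\ge c(\log M)^{s-1}\frac{(\sum_i|c_i|)^2}M.$$
Thus $g(h)\ge c(\log M)^{(s-1)/2}$. Choose a polynomially bounded $M\ge\#V$, so that $n\le M^{L+2}$, and apply Proposition 3.2. For the last assertion, take the tolerance $C/n$. □

### 4.3 The polyhedral discrepancy

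**Theorem 4.3** *Fix $s\ge2$, $k\ge3$ and $K\ge1$. There are $C,\gamma>0$ such that, for uniform $P$, it is NP-hard to distinguish*
$$\Delta_{poly}(P,n)\le C/n\qquad\text{from}\qquad\Delta_{poly}(P,Kn)\ge Cn^{\gamma-1}.$$

*Proof* All scenarios will lie in a coordinate plane. We keep the words (5), but change the pattern and the way digits are turned into coordinates. We may assume that $G$ is large.

*The pattern.* Let $M=t^2$ and
$$h(u,u')=(t(u-1)+u',\ t(u'-1)+u),\qquad u,u'\in[t].$$
This is an affine image of the grid $[t]^2$. For weights $c_i$, let $H$ be the largest absolute mass of a closed halfplane. We need Alexander's bound [3] for real weights:
$$H\ge cM^{1/4}\,\frac1M\sum_i|c_i|.\tag{8}$$

To prove it, work on the grid. For a unit vector $e$, let $f_e(x)$ be the mass of the strip $\{z:x<\langle z,e\rangle\le x+1/2\}$. Then $|f_e|\le2H$, and $f_e$ vanishes outside an interval of length $2t$. Put $\hat c(\zeta)=\sum_zc_ze^{-2\pi\mathrm i\langle z,\zeta\rangle}$. Plancherel's theorem yields
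$$8tH^2\ge\int|\hat c(\lambda e)|^2\Big(\frac{\sin(\pi\lambda/2)}{\pi\lambda}\Big)^2d\lambda\ge\pi^{-2}\int_0^1|\hat c(\lambda e)|^2\lambda\,d\lambda.$$
Integrate over $e$. The unit disc contains a period square of $\hat c$, so $tH^2\ge c\sum c_i^2\ge c(\sum|c_i|)^2/t^2$. This is (8).

*The coordinates.* Choose $\psi(j)\in j+G^{-20}\{0,\dots,G^5\}$ successively for $j\in[G]$. We require that no three points of $[G]\times\psi([G])$ with distinct first and distinct second coordinates are collinear. This excludes at most $G^5$ values at each step. Any three such points then span a triangle of area at least $G^{-20}/2$. With $\varepsilon=G^{-30}$, put
$$\xi(v,\omega)=\Big(\sum_{i=1}^I\varepsilon^{2i}X_i,\ \sum_{j=1}^I\varepsilon^{2(I+1)j}\psi(Y_j)\Big).$$

*Satisfiable circuits.* A halfplane is a linear inequality in the numbers $X_i$ and $\psi(Y_j)$. By the choice of the exponents, at most one pair of its nonzero coefficients has a ratio of absolute values in $(\varepsilon,1/\varepsilon)$. Group these two together, leave the others single, and read the groups in order of decreasing absolute value.

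The terms after any group sum in absolute value to at most $G^{-28}$ times the smallest absolute coefficient of that group. Given the earlier digits, a single digit therefore decides the inequality for all but at most one of its values.

For the pair, the undecided values $(X_i,\psi(Y_j))$ have distinct first and distinct second coordinates, and they lie within $G^{-28}$ of a line. By the area bound there are at most two of them. So the scenarios in a halfplane form a disjoint union of at most $4I$ elementary sets.

A polytope with at most $k$ vertices meets the plane in an intersection of boundedly many halfplanes. It therefore gives a disjoint union of boundedly many elementary sets. Lemma 3.1 yields $\Delta_{poly}(P,n)\le C/n$.

*Unsatisfiable circuits.* Each window is still cut out by a rectangle. After an affine rescaling, its scenarios lie within $G^{-14}$ of the corresponding points $h(\omega_\ell)$. Disjoint convex hulls of subsets of $[G]^2$ are at least $1/(2G)$ apart. Hence every halfplane subset of the pattern is realized in the window by the intersection of a rectangle and a halfplane.

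This polygon has at most five vertices. After a small perturbation, it splits into at most three triangles with no scenario on their boundaries. Repeating the proofs of Lemma 3.2 and Proposition 3.2 with (8) in place of (4) gives $\Delta_{poly}(P,Kn)\ge cM^{1/4}/n$.

Take $M\ge\#V$ large and polynomially bounded. Then $n\le M^{L+2}$, and $\gamma=1/(5(L+2))$ suffices. □

*Remark 4.1* We do not determine the best exponent in Theorem 4.3, nor what can be gained when $K$ grows with $n$. All our lower bounds concern problem (1), in which the new atoms must be original scenarios.

## Appendix

*Proof of Proposition 3.1* We use the hardness of label cover in its standard regular form [4, 20]. For each $\varepsilon>0$ there are constants $d$ and $k$ and a polynomial-time map with the following output. It sends a circuit to a $d$-regular bipartite graph with vertex set $U$, together with maps $\pi_{e,u}:[k]\to[k]$ for the two ends $u$ of each edge $e$. A labelling $\lambda:U\to[k]$ satisfies the edge $e=\{u,u'\}$ if $\pi_{e,u}(\lambda_u)=\pi_{e,u'}(\lambda_{u'})$. If the circuit is satisfiable, some labelling satisfies all edges. Otherwise none satisfies more than a fraction $\varepsilon$ of them.

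Put $K_1=16K$ and $\varepsilon=1/(4K_1^2)$.

*Colours and tests.* Take a finite field $F$ with more than $\max(k,K_1)$ elements, and regard $[k]$ as a subset of $F$. The set of *colours* is $\Sigma=[k]\times F$, and $\kappa=\#\Sigma$. A *test* is a triple $(e,j,\beta)$, where $e$ is an edge and $j,\beta\in F$. At each end $u$ of $e$ it defines the set of $k$ colours
$$A_u(e,j,\beta)=\{(\lambda,f)\in\Sigma:\ f+j\,\pi_{e,u}(\lambda)=\beta\}.$$

Choose $r\ge2\kappa$ with $2^r\ge d(\#F)^2$. The cube graph on $\{0,1\}^r$ is $r$-edge-connected. By the theorem of Nash-Williams and Tutte [17], it has edge-disjoint spanning trees $T_\sigma$, $\sigma\in\Sigma$.

A *lane* is a pair $(u,z)\in U\times\{0,1\}^r$. Split the edges of the bipartite graph into $d$ matchings. Using this splitting, assign to each test a point $z\in\{0,1\}^r$ so that different tests at the same vertex receive different points. A test on $e=\{u,u'\}$ then *occupies* the lanes $(u,z)$ and $(u',z)$.

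*The network.* There is one path for each starting lane $(u,t)$ and each colour $\sigma$. It passes through $L=r+2$ stages.

- At stage $\ell\le r$, let the path be in lane $(u,z)$, and let $z'$ be $z$ with bit $\ell$ flipped. The path moves to $(u,z')$ if $\{z,z'\}\in T_\sigma$, and otherwise stays. We put $a_\ell=t_\ell$, and $b_\ell$ is bit $\ell$ after this stage.
- At stage $r+1$ nothing moves. We put $a_{r+1}=1$. The digit $b_{r+1}$ names the test that occupies the current lane, or names $u$ if there is no such test.
- At stage $r+2$, a path in an occupied lane $(u,z)$ moves to the other lane of that test if $\sigma\in A_u$. We put $a_{r+2}=u$, and $b_{r+2}$ is the vertex of the final lane.

All digits are coded as positive integers. The nodes of level $\ell$ are exactly the lanes after stage $\ell$, and each block consists of one or two lanes. Up to level $r+1$, every lane holds one path of each colour. At the last stage, $k$ paths leave an occupied lane and $k$ enter it. So the network is $\kappa$-regular, with $n_0=2^r\#U$.

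The addresses are distinct. The digits $a_\ell$ determine the starting lane. Every path moves during the first $r$ stages, since its tree is spanning. For two paths with the same start, consider the first stage at which either moves. Only one of them does, since the trees are edge-disjoint, so their digits $b_\ell$ differ.

*Assertion 1.* Given a labelling that satisfies all edges, select at each vertex $u$ all paths of colour $(\lambda_u,0)$. Up to level $r+1$, each lane contains one selected path. At each test, either both selected paths move or neither does. So the selection is a routing.

*Assertion 2.* Put $\zeta=4r2^r\theta$, where the constant $\theta\in(0,1/2]$ is so small that
$$\frac1{2\kappa}-\zeta>\kappa\zeta+2\theta.\tag{9}$$
Let $y\ge0$ have at most $2Kn_0$ nonzero entries. Call a vertex $u$ *good* if

(i) at most $K_12^r$ paths starting at $u$ have nonzero weight, and

(ii) $|y(\nu)-1|\le\theta$ for all lanes $\nu$ of $u$, on all levels.

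Let $u$ be good. For $\ell\le r$, write $w_\ell(z,\sigma)$ for the weight of the path of colour $\sigma$ in lane $(u,z)$ on level $\ell$. Suppose that $\{z,z'\}\in T_\sigma$ has direction $\ell$. Only the colour $\sigma$ moves along this edge. So stage $\ell$ changes the total weight of $(u,z)$ by $w_{\ell-1}(z',\sigma)-w_{\ell-1}(z,\sigma)$. By (ii), this difference is at most $2\theta$ in absolute value.

It follows that $|w_\ell(z,\sigma)-w_{\ell-1}(z,\sigma)|\le2\theta$ for all $\ell,z,\sigma$. Hence $|w_0(z,\sigma)-w_0(z',\sigma)|\le4r\theta$ along every edge of $T_\sigma$. As the tree is spanning, *any two paths of the same colour starting at $u$ differ in weight by at most $\zeta$.*

Let $\Lambda_u$ be the set of colours all of whose paths starting at $u$ have positive weight. By (i), $\#\Lambda_u\le K_1$. Paths of the other colours have weight at most $\zeta$. By (ii), some path has weight at least $1/(2\kappa)$. All paths of its colour $\sigma=(\lambda,f)$ then have weight at least $1/(2\kappa)-\zeta$, and so $\sigma\in\Lambda_u$.

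Now let $e=\{u,u'\}$ have two good ends. For each $j\in F$, take the test $(e,j,\beta)$ with $\sigma\in A_u$. At the last stage, weight at least $1/(2\kappa)-\zeta$ leaves the lane of $u$ that this test occupies. By (ii) and (9), more than $\kappa\zeta$ enters it. Hence $A_{u'}$ contains a colour $(\lambda',f')\in\Lambda_{u'}$, that is,
$$f+j\,\pi_{e,u}(\lambda)=f'+j\,\pi_{e,u'}(\lambda').$$
Since $\#F>K_1$, the same colour $(\lambda',f')$ occurs for two values of $j$. Subtracting the two equations gives $\pi_{e,u}(\lambda)=\pi_{e,u'}(\lambda')$.

Label each good vertex $u$ independently by the first component of a uniform element of $\Lambda_u$, and label the other vertices arbitrarily. An edge with two good ends is then satisfied with probability at least $K_1^{-2}$. If at least three quarters of the vertices were good, regularity would give two good ends to at least half of the edges. Some labelling would then satisfy a fraction at least $1/(2K_1^2)>\varepsilon$ of the edges.

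So for an unsatisfiable circuit, more than $\#U/4$ vertices are not good. At most $2K\#U/K_1=\#U/8$ of them violate (i). At least $\#U/8$ therefore violate (ii), and
$$\operatorname{def}(y)\ge\frac{\theta}{8(L+1)2^r}=:\eta.\qquad\square$$
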